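\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}

\title{Federated Learning of Linear Models under\\ Communication Delay: A Cubic Convergence Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence bounds for federated learning usually treat the local losses as arbitrary smooth convex functions. In that class, $R$ round trips leave a worst-case error of order $1/R^2$, however much the devices compute while they wait. This work shows that linear models with bounded features obey a different law. For every smooth convex loss, a deterministic algorithm that sees only averaged losses and gradients attains error $O(1/R^3)$, in any dimension and for any split of the data. For least squares and logistic regression, with $K$ passes over each local dataset and after a burn-in, the minimax error is $\Theta(1/(KR^2))$. The lower bound holds for randomized algorithms that compute adaptively between rounds and may upload raw examples. With aggregation period $\tau$ and delay $\Delta$, the optimal error after $T$ time slots is therefore $\Theta((\tau+\Delta)^2/T^3)$, and the training time grows as the two-thirds power of the delay.
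\end{abstract}

\section{Introduction}
In federated learning (FL), edge devices train a common model by alternating local computation with aggregation at a server \cite{McMahan}. A round trip to the server can last as long as many local gradient evaluations. Lin, Brinton and Michelusi \cite{LBM} asked how training should be organized in the presence of this delay. Their algorithm, {\tt FedDelAvg}, keeps the devices computing and blends each local model with the late global one. It works well on logistic regression, but its error bound does not vanish with time, and it leaves open how much of the cost of delay can be avoided.

For arbitrary smooth convex objectives and unrestricted heterogeneity, none of it can. Accuracy $\varepsilon$ requires order $\varepsilon^{-1/2}$ round trips \cite{AS}, and hence time $\Delta\varepsilon^{-1/2}$. However, the learning tasks in \cite{LBM} are not arbitrary functions. They are averages of losses of linear predictions, and the bound on the features that makes them smooth also bounds the \emph{trace} of a matrix that dominates their Hessian. This paper determines the cost of delay for such tasks. For least squares and logistic regression, the optimal time to reach a small error $\varepsilon$ is of order $\Delta^{2/3}\varepsilon^{-1/3}$.

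\subsubsection{Related work}
The relevant literature falls into three groups.

\noindent\textbf{Delay and round complexity.}
Methods that overlap computation with communication include \cite{LBM,DGA,LOSCAR}. Optimal round complexities for general smooth convex objectives are given in \cite{AS,Scaman} and, for homogeneous stochastic problems, in \cite{WBSS}. These results do not use the structure of linear models.

\noindent\textbf{Rates that depend on the spectrum.}
For quadratics, Spielman and Woo \cite{SW} showed that the iteration count of conjugate gradients is governed by the cube root of a trace. Liu et al.\ \cite{Liu} obtained spectrum-dependent rates for quadratics and, with a Lipschitz Hessian, for more general functions. Randomized Nystr\"om preconditioning \cite{FTU} exchanges sequential iterations for parallel matrix products. For general finite sums, full gradients can be exchanged for access to individual examples \cite{DSVRG}. The sample-reuse method of Jin et al.\ \cite{JKSW} attains a trade-off of the same form as ours up to logarithms, but in an edge network it requires collecting raw examples in one place. Our algorithms use averages only. To our knowledge, an $O(1/R^3)$ rate from full gradients was not known for general smooth convex losses.

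\noindent\textbf{Lower bounds for matrix products.}
Random matrices yield query lower bounds for eigenvector computation and regression \cite{SER,BHSW}. From Braverman et al.\ \cite{BHSW} we take the use of a nearly square Gaussian matrix whose unexplored part stays Gaussian. Adaptive algorithms can also be reduced to block Krylov methods when the dimension is quadratic in the number of queries \cite{Chewi}, and width--depth trade-offs for Gaussian sampling are studied in \cite{Dogariu}. Here we need a lower bound on \emph{rounds} that holds when the number of queries is a constant fraction of the dimension and each device is fully adaptive within a round.

\subsubsection{Outline of contributions}
Section II gives the model and two algorithms. {\tt CutAvg} sends one vector and one loss value per upload and combines acceleration with a learned metric and Gaussian cutting planes. {\tt SketchAvg} converts additional local passes into a preconditioner. Section III states their rates and a lower bound that matches them up to universal constants. The main new results are the rate of {\tt CutAvg} (Theorem~\ref{thm1}) and the lower bound (Theorem~\ref{thm3}). {\tt SketchAvg} builds on known components and shows that the lower bound is also attained when passes far outnumber rounds (Theorem~\ref{thm2}).

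\section{System Model and Algorithms}
Throughout, $c,C,C_0,C_1,\dots$ are positive universal constants, and $\|v\|_P^2=v^TPv$.

\subsection{Edge Network Model}
There are $N$ devices and one server. Device $i$ holds $D_i$ examples $(x,y)$ with $x\in\R^m$, whose feature vectors are the rows of a matrix $X_i$. A \emph{pass} over the local data computes one product $X_iv$ and one product $X_i^Tz$, for vectors chosen by the device. One pass suffices to evaluate the local loss and gradient at a point, to form a Hessian--vector product at a previously evaluated point, or to extract one example.

Following \cite{LBM}, a device makes one pass per time slot and uploads every $\tau\ge1$ slots, and the server's reply arrives $\Delta\ge0$ slots after the upload. We do not require $\Delta\le\tau$. It is convenient to count passes and round trips separately.

\begin{definition}
A $(K,R)$-algorithm runs for $R$ rounds. In each round, every device makes a sequence of passes, chosen adaptively from its own results and from everything shared in earlier rounds. All results are then shared. Each device makes at most $K$ passes in total, and the server finally outputs a model $\hat w$. Randomness, access to the labels and all other computation are free.
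\end{definition}

\subsection{Machine Learning Model}
\subsubsection{Loss function}
With $\rho_i=D_i/\sum_jD_j$, the local and global losses are
\begin{align}
F_i(w)=\frac1{D_i}\sum_{(x,y)\text{ at device }i}\ell(x^Tw,y),\qquad F(w)=\sum_{i=1}^N\rho_iF_i(w).
\end{align}

\begin{assumption}\label{a1}
Every feature vector satisfies $\|x\|\le1$, and $\ell(\cdot,y)$ is convex with a $\beta$-Lipschitz derivative.
\end{assumption}

Let $\Sigma$ be $\beta$ times the average of $xx^T$ over all examples. Then $F$ is convex and
\begin{align}\label{trace}
F(w+h)\le F(w)+\ip{\nabla F(w)}{h}+\tfrac12h^T\Sigma h\quad\forall w,h,\qquad \Sigma\succeq0,\quad\tr\Sigma\le\beta .
\end{align}
The algorithms are not given $\Sigma$. Multinomial logistic regression with $s$ classes, the task used in \cite{LBM}, satisfies \eqref{trace} with $\beta=s/2$. The next assumption is needed only for {\tt SketchAvg}.

\begin{assumption}\label{a2}
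$\ell(\cdot,y)$ is three times differentiable and $|\ell'''|\le M\ell''$.
\end{assumption}

This is generalized self-concordance \cite{Bach}. The squared loss $\frac12(z-y)^2$ has $(\beta,M)=(1,0)$. The logistic loss $\log(1+e^{-yz})$, $y=\pm1$, has $(\beta,M)=(1/4,1)$. No similarity between devices is assumed.

\subsubsection{Learning objective}
Fix a radius $B>0$, and let $w^*$ minimize $F$ over $\|w\|\le B$. The \emph{optimality gap} of a model $w\in\R^m$ is $F(w)-F(w^*)$. This is meaningful even if $F$ has no unconstrained minimizer. For a given loss, $\mathcal E(K,R)$ is the infimum of the gaps that a $(K,R)$-algorithm can guarantee with probability $2/3$, for all $N$, all $m$ and all datasets with $\|x\|\le1$. The constants $\beta$, $M$ and $B$ are known.

\subsection{CutAvg Algorithm}
The server keeps a model $w$, a metric $P$ and a polyhedron $\cC$. As in Nesterov's method \cite{Nesterov}, it probes a point between $w$ and an estimate of the solution. Here the estimate is the Gaussian centroid of $\cC$. The server then tries a gradient step in the metric $P$, and uses the outcome to improve one of $w$, $P$ and $\cC$.

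\begin{algorithm}[h]
\caption{{\tt CutAvg}}\label{alg1}
$w\gets-\nabla F(0)/\beta$\;
\For{\emph{stages} $\epsilon=\beta B^2/8,\ \beta B^2/16,\ \dots$}{
$\theta\gets(\epsilon/(\beta B^2))^{1/3}$,\quad $\lambda\gets\theta\beta$,\quad $\gamma\gets\mathrm N(0,\frac12\theta B^2I)$,\quad $P\gets\lambda I$,\quad $\cC\gets\R^m$\;
\For{$\lceil44/\theta\rceil$ \emph{iterations}}{
$\xi\gets$ mean of $\gamma$ conditioned on $\cC$,\quad $v\gets(1-\theta)w+\theta\xi$\;
Aggregate $F(v)$ and $g=\nabla F(v)$, and set $h\gets-P^{-1}g$\;
Aggregate $F(v+h)$ and $\nabla F(v+h)$, and set $r\gets\nabla F(v+h)-g$\;
\uIf{$F(v+h)\le F(w)-\theta\epsilon$}{$w\gets v+h$\quad(descent)\;}
\uElseIf{$F(v+h)>F(v)-\frac12\|g\|_{P^{-1}}^2$}{$P\gets P+rr^T/\ip rh$\quad(metric update)\;}
\Else{$\cC\gets\cC\cap\{z:\ip g{z-\xi}\le0\}$\quad(cut)\;}
}}
\end{algorithm}

Each aggregation takes one round and one pass per device. The centroid lies in the span of the cut normals, so it is an integral whose dimension is at most the number of cuts. Cutting planes were combined with accelerated methods by Bubeck and Lee \cite{BL}. Charging failed steps to a bounded matrix potential is in the spirit of the method of Karmarkar, O'Carroll and Sidford for bilinear games \cite{KOS}.

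\subsection{SketchAvg Algorithm}
Write $F_\mu(w)=F(w)+\frac\mu2\|w\|^2$. {\tt SketchAvg} decreases $\mu$ geometrically, as in \cite{MBR}. At each value it builds a Nystr\"om preconditioner \cite{FTU} in a single round and then runs Nesterov's method.

\begin{algorithm}[h]
\caption{{\tt SketchAvg}, with parameters $k,\mu_0>0$}\label{alg2}
\lIf{$\|\nabla F(0)\|\ge2\beta B$}{\Return $-\nabla F(0)/\beta$}
$w\gets0$,\quad $J\gets$ least integer $J\ge0$ with $2^J\mu_0\ge\beta$\;
\For{\emph{stages} $j=J,J-1,\dots,0$}{
$\mu\gets2^j\mu_0$,\quad $k_j\gets\lceil2^{-j/2}k\rceil+j+4$,\quad $\lambda\gets\max\{\mu,\ 5000M^2B^2\mu,\ C_0\beta/k_j\}$\;
Draw a common standard Gaussian $\Omega\in\R^{m\times2k_j}$ and aggregate $Y=\nabla^2F(w)\Omega$\;
$P\gets Y(\Omega^TY)^\dagger Y^T+\lambda I$,\quad $a\gets\mu/(3\lambda)$,\quad $\vartheta\gets\sqrt{a/5}$,\quad $z\gets w$\;
\For{$\lceil4/\vartheta\rceil$ \emph{iterations}}{
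$v\gets(w+\vartheta z)/(1+\vartheta)$, and aggregate $g=\nabla F_\mu(v)$\;
$w\gets v-\frac15P^{-1}g$,\quad $z\gets(1-\vartheta)z+\vartheta v-\frac\vartheta aP^{-1}g$\;
}
\lIf{$\|w\|\ge2B$ \emph{or} $j=0$}{\Return $w$}
}
\end{algorithm}

The constant $C_0$ is that of \eqref{nys} in the Appendix. Every pass produces one vector, so a link that carries one vector per slot is sufficient.

\section{Convergence Analysis}
\subsection{Optimality Gap and the Cost of Delay}
The first result concerns a single vector per upload.

\begin{theorem}\label{thm1}
Let $F$ be any convex differentiable function satisfying \eqref{trace}; in particular, Assumption~\ref{a1} suffices. After $R\ge1$ rounds, the model held by {\tt CutAvg} satisfies
\begin{align}
F(w)-F(w^*)\le C\,\frac{\beta B^2}{R^3}.
\end{align}
\end{theorem}

The second shows what additional passes are worth, and the third shows that neither rate can be improved.

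\begin{theorem}\label{thm2}
Under Assumptions~\ref{a1} and~\ref{a2}, let $K\ge2$ and $K\ge R\ge C(1+MB)\log K$. For suitable $k$ and $\mu_0$, {\tt SketchAvg} is a $(K,R)$-algorithm, and with probability at least $0.9$,
\begin{align}
F(\hat w)-F(w^*)\le C\,\frac{\beta B^2}{KR^2}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm3}
Let $K\ge R\ge1$. For the squared loss, and for the logistic loss when $R\ge B$,
\begin{align}
\mathcal E(K,R)\ge c\,\frac{\beta B^2}{KR^2}.
\end{align}
The bound already holds for two devices in dimension $m=O(K)$.
\end{theorem}

\begin{corollary}\label{cor}
For the squared and logistic losses, if $T\ge2$ and $T\ge C(1+MB)(\tau+\Delta)\log T$, the minimax optimality gap after $T$ slots is
\begin{align}
\Theta\!\left(\frac{\beta B^2(\tau+\Delta)^2}{T^3}\right).
\end{align}
\end{corollary}

\begin{proof}
In {\tt SketchAvg} all devices make the same number of passes in each round, so it runs within $K+R(\tau+\Delta)$ slots. Take $K=\lfloor T/2\rfloor$ and $R=\lfloor T/(2\tau+2\Delta)\rfloor$. Conversely, divide time at the uploads if $\tau\ge\Delta$, and into windows of $\Delta$ slots otherwise. Nothing computed in a window reaches another device within that window. Hence every $T$-slot method is a $(4T,\lceil4T/(\tau+\Delta)\rceil)$-algorithm, and Theorem~\ref{thm3} applies.
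\end{proof}

For small $\varepsilon$, the optimal training time is thus of order $(\tau+\Delta)^{2/3}(\beta B^2/\varepsilon)^{1/3}$. A method that makes one pass per round needs time of order $(\tau+\Delta)(\beta B^2/\varepsilon)^{1/3}$. Using the remaining slots is therefore worth a factor of order $(\tau+\Delta)^{1/3}$, with no assumption on how the data are split.

Theorem~\ref{thm1} is also a statement about a single machine. Together with Theorem~\ref{thm3} at $K=R$, it shows that the first-order oracle complexity of the class \eqref{trace} is $\Theta((\beta B^2/\varepsilon)^{1/3})$ for $\varepsilon\le c\beta B^2$. Note that $\beta$ bounds a trace. Nesterov's bound is $O(\|\Sigma\|B^2/R^2)$, so on a particular dataset our bounds improve on it once the number of passes exceeds a constant times $\beta/\|\Sigma\|$.

The following subsections give the supporting results and combine them. The remaining proofs are in the Appendix.

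\subsection{Proof of Theorem~\ref{thm1}}
Two lemmas limit the number of iterations that do not decrease the loss.

\begin{lemma}\label{metric}
A stage of {\tt CutAvg} makes at most $26/\theta$ metric updates, and $\log\det(P/\lambda)\le10.5/\theta$ throughout.
\end{lemma}

\begin{lemma}\label{cuts}
If $F(w)-F(w^*)>2\epsilon$ throughout a stage, then that stage makes at most $16/\theta$ cuts.
\end{lemma}

The determinant in Lemma~\ref{metric} measures the directions of large curvature. It enters the proof of Lemma~\ref{cuts} as an additive term, so these directions are paid for once per stage and not once per step.

Since $\Sigma\preceq\beta I$, the initial model minimizes the upper bound $F(0)+\ip{\nabla F(0)}w+\frac\beta2\|w\|^2$ on $F$. Its gap is therefore at most $\beta B^2/2$, which equals $4\epsilon$ for the first stage. Suppose that a stage starts with gap at most $4\epsilon$ and ends with gap above $2\epsilon$. As $F(w)$ never increases, the gap exceeds $2\epsilon$ throughout, and there are fewer than $2/\theta$ descents. By the two lemmas there are then fewer than $44/\theta$ iterations, a contradiction. Hence every stage ends with gap at most $2\epsilon$, which is the hypothesis for the next stage. The stage lengths grow geometrically, so gap $2\epsilon$ is reached within $O((\beta B^2/\epsilon)^{1/3})$ rounds. \hfill$\square$

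\subsection{Proof of Theorem~\ref{thm2}}
Let $w_\mu$ minimize $F_\mu$, and put $\Gamma_\mu(w)=F_\mu(w)-F_\mu(w_\mu)$. Nearly optimal models have comparable Hessians even when they are far apart.

\begin{lemma}\label{stable}
Under Assumptions~\ref{a1} and~\ref{a2}, for all $w,w'$ and $\mu>0$,
\[
\nabla^2F(w')\preceq3\nabla^2F(w)+14M^2\big(\Gamma_\mu(w)+\Gamma_\mu(w')\big)I .
\]
\end{lemma}

One sketch therefore serves for a whole stage.

\begin{proposition}\label{stage}
If stage $j$ of {\tt SketchAvg} starts with $\Gamma_\mu(w)\le16\mu B^2$, then with probability at least $1-6e^{-k_j}$ it ends with $\Gamma_\mu(w)\le\mu B^2$.
\end{proposition}

If $\|\nabla F(0)\|\ge2\beta B$, the returned point has loss at most $F(0)-\|\nabla F(0)\|^2/(2\beta)\le F(0)-B\|\nabla F(0)\|\le F(w^*)$. Otherwise, the first stage starts with $\Gamma_\mu(0)\le\|\nabla F(0)\|^2/(2\mu)\le2\mu B^2$.

After a successful stage, $F_\mu(w)\le F_\mu(w^*)+\mu B^2$, so
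\begin{align}\label{after}
F(w)-F(w^*)\le\tfrac32\mu B^2-\tfrac\mu2\|w\|^2 .
\end{align}
If $\|w\|\ge2B$, the gap is negative and stopping is correct. Otherwise, strong convexity gives $\|w_\mu\|\le(2+\sqrt2)B$. Since $\nabla F(w_\mu)=-\mu w_\mu$, convexity gives $F_{\mu/2}(v)\ge F(w_\mu)+\mu\|w_\mu-v/2\|^2\ge F(w_\mu)$ for every $v$. Thus
\[
\Gamma_{\mu/2}(w)\le F_\mu(w)-F(w_\mu)\le\mu B^2+\tfrac\mu2\|w_\mu\|^2\le16\cdot\tfrac\mu2B^2,
\]
which is the hypothesis for the next stage. The total failure probability is at most $\sum_{j\ge0}6e^{-j-5}<0.1$. Outside this event, \eqref{after} bounds the final gap by $\frac32\mu_0B^2$.

Stage $j$ uses $O(\sqrt{\lambda/\mu})=O\big(1+MB+2^{-j/4}\sqrt{\beta/(k\mu_0)}\big)$ rounds. The total number of rounds is therefore
\[
R_0=O\Big((1+MB)(J+1)+\sqrt{\beta/(k\mu_0)}\Big),
\]
and the number of passes is $R_0+O(k+(J+1)^2)$. Take $k=c'K$ and $\mu_0=C'\beta/(KR^2)$, with $c'$ small and then $C'$ large. Then $J+1=O(\log K)$. If the constant in the hypothesis on $R$ is large enough, $R_0\le R/2$ and there are at most $K$ passes. \hfill$\square$

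\subsection{Proof of Theorem~\ref{thm3}}
Let $n=m+2$ with $m$ even. Let $X\in\R^{n\times m}$ have independent standard Gaussian entries, and split its rows into two equal blocks $X_1,X_2$. Fix a unit vector $b\in\R^m$. The main step shows that few exchanges do not suffice to find a vector that correlates with $b$ and is nearly annihilated by $X$.

\begin{proposition}\label{cert}
Suppose that an algorithm adaptively requests at most $Q$ products of the form $X_iv$ or $X_i^Tz$, in at most $R'$ phases, and that each phase involves only one block. Let $\hat w$ be its output. If $m\ge256(Q+1)$, then with probability at least $0.9$ there is $p\in\R^n$ with
\[
\ip b{\hat w}=\ip p{X\hat w},\qquad\|p\|^2\le C\,\frac{R'+1}m .
\]
\end{proposition}

We compare this with the best vector available to someone who knows $X$. Put $k=\kappa R$, where the constant $\kappa\ge4$ is fixed below. Let $m=2\lceil C\kappa K\rceil$ with $C$ large, and let $J=\lfloor m/k\rfloor$. Since $K\ge R$, we can make $J$ exceed any prescribed constant, and $m\ge256(4K+1)$.

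Szarek \cite{Szarek} proved that, for $j\le m/2$, the $j$th smallest singular value of an $m\times m$ standard Gaussian matrix is at most $Cj/\sqrt m$ with probability at least $1-Ce^{-cj^2}$. Apply this to the first $m$ rows of $X$ with $j=J+2$, and intersect the corresponding singular subspace with the kernel of the last two rows. This gives a $J$-dimensional subspace on which $\|Xw\|\le C_1\sqrt m\,\|w\|/k$, where $C_1$ does not depend on $\kappa$.

By rotation invariance this subspace is uniformly distributed. The squared length of the projection of $b$ on it has mean $J/m$ and variance at most $2J/m^2$, so it is at least $1/(4k)$ with probability at least $1-8/J$. Put $A=X/(2\sqrt m)$. With probability at least $0.95$, all rows of $A$ have norm at most one and there is a vector $w^\circ$ with
\begin{align}\label{comp}
\|w^\circ\|\le B,\qquad\ip b{w^\circ}=\frac B{2\sqrt k},\qquad\|Aw^\circ\|^2\le\frac{C_1^2B^2}{4k^2}.
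\end{align}

Give device $i$ two copies of each row of its block of $A$, with labels $y$ and $-y$. Give device 1 one further example $(\iota b,y)$. Set $C_2=C_1^2+1$ and $t=C_2Bk^{-3/2}$, and choose
\begin{align*}
\text{squared loss:}&\quad\iota=k^{-1/2},\quad y=t/\iota,\quad\varphi(z)=z^2/2;\\
\text{logistic loss:}&\quad\iota=2t,\quad y=1,\quad\varphi(z)=\log\cosh(z/2).
\end{align*}
In the logistic case $\iota\le k^{-1/2}$ also holds, provided $\kappa\ge2C_2$, because $R\ge B$. With $D=2n+1$, both losses give
\begin{align}\label{inst}
D\big(F(w)-F(0)\big)=2\sum_{j=1}^n\varphi\big((Aw)_j\big)+\varphi\big(\iota\ip bw\big)-t\ip bw .
\end{align}
Since $\varphi(z)\le z^2/2$, the properties \eqref{comp} yield
\begin{align}\label{good}
D\big(F(w^*)-F(0)\big)\le\Big(\frac{C_1^2}4+\frac18-\frac{C_2}2\Big)\frac{B^2}{k^2}\le-\frac{C_2B^2}{4k^2}.
\end{align}

A product with a device's data matrix can be simulated by one product with its block of $X$. A round can be simulated by running device 1 and then device 2. Proposition~\ref{cert} therefore applies with $Q=4K$ and $R'=2R$. With probability at least $0.9$, the vector $q=t\sqrt m\,p$ satisfies
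\[
t\ip b{\hat w}=2\ip q{A\hat w},\qquad\|q\|^2\le C_3t^2R=\frac{C_2^2C_3B^2}{\kappa k^2}.
\]
For the squared loss, $\varphi(z)\ge q_jz-4q_j^2$ for all $q_j$ and $z$. For the logistic loss the same holds when $|q_j|\le1/2$, because the conjugate of $\varphi$ at $q_j$ is the relative entropy of $\mathrm{Bernoulli}(\frac12+q_j)$ from $\mathrm{Bernoulli}(\frac12)$, which is at most $4q_j^2$. The condition $|q_j|\le1/2$ holds for large $\kappa$, since $B\le R$. Fixing $\kappa$ large enough, \eqref{inst} gives
\[
D\big(F(\hat w)-F(0)\big)\ge-8\|q\|^2\ge-\frac{C_2B^2}{8k^2}.
\]
Combining this with \eqref{good}, with probability at least $0.85$ the dataset is admissible and the gap is at least $C_2B^2/(8Dk^2)\ge cB^2/(KR^2)$. By averaging, the algorithm incurs this gap with probability at least $0.85$ on some fixed admissible dataset. \hfill$\square$

\section{Conclusion}
For linear models with bounded features, averaged losses and gradients suffice for an error of order $1/R^3$ under every smooth convex loss. For least squares and logistic regression, the optimal trade-off between passes and round trips is $1/(KR^2)$, so training time grows as the two-thirds power of the delay.

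The results have three limits. For losses that satisfy only Assumption~\ref{a1}, we have not determined whether averaged messages attain $1/(KR^2)$ when $K\gg R$. The lower bound counts passes and does not address protocols limited only by the number of bits sent. Finally, server computation is not charged, and the practical performance of the algorithms has not been tested.

\begin{thebibliography}{99}
\bibitem{McMahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{LBM} F. P.-C. Lin, C. G. Brinton, and N. Michelusi, ``Federated learning with communication delay in edge networks,'' arXiv:2008.09323, 2020.
\bibitem{AS} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{DGA} L. Zhu, H. Lin, Y. Lu, Y. Lin, and S. Han, ``Delayed gradient averaging: Tolerate the communication latency for federated learning,'' in \emph{NeurIPS}, 2021.
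\bibitem{LOSCAR} Y. Maziane, A. Mahran, A. Maranjyan, and P. Richt\'arik, ``LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging,'' arXiv:2605.20866, 2026.
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
\bibitem{WBSS} B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, ``The min-max complexity of distributed stochastic convex optimization with intermittent communication,'' in \emph{COLT}, 2021.
\bibitem{SW} D. A. Spielman and J. Woo, ``A note on preconditioning by low-stretch spanning trees,'' arXiv preprint, 2009.
\bibitem{Liu} Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, ``Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization,'' arXiv preprint, 2023.
\bibitem{FTU} Z. Frangella, J. A. Tropp, and M. Udell, ``Randomized Nystr\"om preconditioning,'' \emph{SIAM J. Matrix Anal. Appl.}, 2023.
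\bibitem{DSVRG} J. D. Lee, Q. Lin, T. Ma, and T. Yang, ``Distributed stochastic variance reduced gradient methods by sampling extra data with replacement,'' \emph{J. Mach. Learn. Res.}, 2017.
\bibitem{JKSW} Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, ``Reusing samples in variance reduction,'' arXiv preprint, 2025.
\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{STOC}, 2018.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{COLT}, 2020.
\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, ``Query lower bounds for log-concave sampling,'' in \emph{FOCS}, 2023.
\bibitem{Dogariu} E. Dogariu, ``Sharp lower bounds for parallel log-concave sampling,'' arXiv:2611.15849, 2026.
\bibitem{Bach} F. Bach, ``Self-concordant analysis for logistic regression,'' \emph{Electron. J. Stat.}, 2010.
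\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{BL} S. Bubeck and Y. T. Lee, ``Black-box optimization with a politician,'' in \emph{ICML}, 2016.
\bibitem{KOS} I. Karmarkar, L. O'Carroll, and A. Sidford, ``Solving zero-sum games with fewer matrix-vector products,'' in \emph{FOCS}, 2025.
\bibitem{MBR} U. Marteau-Ferey, F. Bach, and A. Rudi, ``Globally convergent Newton methods for ill-conditioned generalized self-concordant losses,'' in \emph{NeurIPS}, 2019.
\bibitem{Szarek} S. J. Szarek, ``Condition numbers of random matrices,'' \emph{J. Complexity}, 1991.
\bibitem{LV} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Struct. Algorithms}, 2007.
\bibitem{Sidak} Z. \v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, 1967.
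\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Review}, 2011.
\end{thebibliography}

\appendices
\section{}

\subsection{Proof of Lemma~\ref{metric}}
Recall that $-\ip gh=\|g\|_{P^{-1}}^2=\|h\|_P^2$. At a metric update, convexity gives
\[
\ip rh\ge F(v+h)-F(v)-\ip gh>\tfrac12\|h\|_P^2 .
\]
The update is therefore well defined. It adds $aa^T$ to $P$, where $a=r/\sqrt{\ip rh}$. By Cauchy--Schwarz, $\|a\|_{P^{-1}}^2\ge\ip ah^2/\|h\|_P^2>1/2$, so $\det P$ grows by a factor of at least $3/2$.

Let $S=\Sigma+\frac\lambda4I$. By \eqref{trace}, the convex function $F$ is $1$-smooth in the norm $\|\cdot\|_S$. Cocoercivity gives $\|r\|_{S^{-1}}^2\le\ip rh$, that is, $\|a\|_{S^{-1}}\le1$. After $j$ updates, $P\preceq4S+\sum_{i\le j}a_ia_i^T$. Using $\log\det(I+W)\le\tr W$ for $W\succeq0$ twice, we obtain
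\[
j\log\tfrac32\le\log\det(P/\lambda)\le\log\det(4S/\lambda)+\frac j4\le\frac{4\tr\Sigma}\lambda+\frac j4\le\frac4\theta+\frac j4 .
\]
Hence $j\le26/\theta$ and $\log\det(P/\lambda)\le10.5/\theta$. \hfill$\square$

\subsection{Proof of Lemma~\ref{cuts}}
We use two classical facts. A halfspace whose boundary passes through the mean of a log-concave density has mass at most $1-1/e$ (Gr\"unbaum's inequality, see \cite{LV}). Under a centered Gaussian measure, an intersection of symmetric slabs has mass at least the product of their masses \cite{Sidak}.

First we show that every cut keeps $w^*$ with a margin. Convexity at $v=(1-\theta)w+\theta\xi$ gives
\[
F(v)\le(1-\theta)F(w)+\theta F(w^*)+\theta\ip g{\xi-w^*}.
\]
At a cut, $F(v)-\frac12\|g\|_{P^{-1}}^2\ge F(v+h)>F(w)-\theta\epsilon$. Together with $F(w)-F(w^*)>2\epsilon$, this yields
\begin{align}\label{margin}
\ip g{\xi-w^*}>\frac{\|g\|_{P^{-1}}^2}{2\theta}+\epsilon\ge\sqrt{\frac{2\epsilon}\theta}\,\|g\|_{P^{-1}} .
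\end{align}
In particular $g\ne0$.

Let $g_1,\dots,g_q$ be the cut normals. Let $\bar P$ be the final metric of the stage, which dominates all earlier ones. By \eqref{margin}, the final polyhedron contains $w^*+\cS$, where
\[
\cS=\Big\{z:\ |\ip{g_i}z|\le\sqrt{2\epsilon/\theta}\,\|g_i\|_{\bar P^{-1}}\ \text{ for all }i\le q\Big\}.
\]
Write $\sigma^2=\theta B^2/2$. Since $\cS$ is symmetric, averaging the density of $\gamma$ at $w^*+z$ and $w^*-z$ gives
\[
\gamma(w^*+\cS)\ge e^{-B^2/(2\sigma^2)}\gamma(\cS)=e^{-1/\theta}\gamma(\cS).
\]
Let $\gamma'=\mathrm N(0,\sigma^2\lambda\bar P^{-1})$. As $\bar P\succeq\lambda I$, the density of $\gamma$ is everywhere at least $\det(\bar P/\lambda)^{-1/2}$ times that of $\gamma'$. Since $\sigma^2\lambda=\epsilon/(2\theta)$, each slab defining $\cS$ has a half-width of two standard deviations under $\gamma'$. Thus $\gamma'(\cS)\ge0.95^q$. With Lemma~\ref{metric},
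\[
(1-1/e)^q\ge\gamma(\cC)\ge e^{-1/\theta}\,e^{-5.25/\theta}\,0.95^q .
\]
Since $\log(0.95/(1-1/e))>0.4$, we obtain $q\le16/\theta$. \hfill$\square$

\subsection{Proof of Lemma~\ref{stable}}
Fix an example, and put $z=x^Tw$ and $z'=x^Tw'$. Define
\[
I(z,z')=\ell(z)+\ell(z')-2\ell\Big(\frac{z+z'}2\Big)=\int\min\{|t-z|,|t-z'|\}\,\ell''(t)\,dt,
\]
where the integral is over the interval between $z$ and $z'$. Assumption~\ref{a2} gives $\ell''(t)\ge e^{-M|t-z'|}\ell''(z')$. If $M|z-z'|\le1$, then $\ell''(z')\le3\ell''(z)$. Otherwise, restricting the integral to $|t-z'|\le1/(2M)$ gives $I(z,z')\ge e^{-1/2}\ell''(z')/(8M^2)$. In both cases,
\[
\ell''(z')\le3\ell''(z)+14M^2I(z,z').
\]
Multiply by $xx^T$, use $\|x\|\le1$ in the last term, and average over the examples. The average of $I(z,z')$ is $F(w)+F(w')-2F(\frac{w+w'}2)$. This is at most the same expression for $F_\mu$, which is at most $\Gamma_\mu(w)+\Gamma_\mu(w')$. \hfill$\square$

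\subsection{Proof of Proposition~\ref{stage}}
Let $H$ be the Hessian of $F$ at the starting point, so $\tr H\le\beta$. We have $\hat H:=Y(\Omega^TY)^\dagger Y^T=H^{1/2}\Pi H^{1/2}$, where $\Pi$ projects on the range of $H^{1/2}\Omega$. By \cite[Cor.~10.9]{HMT}, with target rank and oversampling both equal to $k_j\ge4$, the bound $\|(I-\Pi)H^{1/2}\|\le C\|H^{1/2}\|_F/\sqrt{k_j}$ holds with probability at least $1-6e^{-k_j}$. (If $2k_j\ge m$, the left side is zero.) On this event,
\begin{align}\label{nys}
\hat H\preceq H\preceq\hat H+(C_0\beta/k_j)I\preceq P .
\end{align}

Put $G=16\mu B^2$ and $\cS=\{\Gamma_\mu\le20G\}$. Let $H'$ be the Hessian of $F$ at any point of this convex set. Since $14M^2\cdot21G\le\lambda$, Lemma~\ref{stable} gives $H'\preceq3H+\lambda I$ and $H\preceq3H'+\lambda I$. With \eqref{nys} and $\mu\le\lambda$, it follows that
\begin{align}\label{cond}
aP\preceq\nabla^2F_\mu\preceq5P\quad\text{on }\cS .
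\end{align}
For $v\in\cS$ and $g=\nabla F_\mu(v)$, the upper bound shows that $F_\mu$ decreases along the segment from $v$ to $v-\frac15P^{-1}g$, which therefore stays in $\cS$. The total decrease is at least $\frac1{10}\|g\|_{P^{-1}}^2$. Hence $\|g\|_{P^{-1}}^2\le10\Gamma_\mu(v)$, so $\sqrt{\Gamma_\mu}$ is $\sqrt{5/2}$-Lipschitz on $\cS$ in the norm $\|\cdot\|_P$.

Define $\Psi=\Gamma_\mu(w)+\frac a2\|z-w_\mu\|_P^2$. Initially $\Psi\le2G$. Whenever $\Psi\le2G$, both $w$ and $z$ are within $2\sqrt{G/a}$ of $w_\mu$, so $\|v-w\|_P\le\vartheta\|z-w\|_P\le4\sqrt{G/5}$. As long as the segment from $w$ to $v$ remains in $\cS$, the Lipschitz bound gives $\Gamma_\mu\le(\sqrt{2G}+\sqrt{8G})^2=18G$ on it. The segment thus never reaches the boundary of $\cS$, and $v\in\cS$.

Let $w^+,z^+$ be the next iterates. Using $\vartheta(z-v)=v-w$ and $\vartheta^2/a=1/5$,
\begin{align*}
\tfrac a2\|z^+-w_\mu\|_P^2\le{}&(1-\vartheta)\tfrac a2\|z-w_\mu\|_P^2+\vartheta\tfrac a2\|v-w_\mu\|_P^2\\
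&-\ip g{(1-\vartheta)(v-w)+\vartheta(v-w_\mu)}+\tfrac1{10}\|g\|_{P^{-1}}^2 .
\end{align*}
By convexity and \eqref{cond}, the inner product is at least $\Gamma_\mu(v)-(1-\vartheta)\Gamma_\mu(w)+\vartheta\frac a2\|v-w_\mu\|_P^2$. Adding $\Gamma_\mu(w^+)\le\Gamma_\mu(v)-\frac1{10}\|g\|_{P^{-1}}^2$ gives $\Psi^+\le(1-\vartheta)\Psi$. By induction, the stage ends with $\Gamma_\mu(w)\le2Ge^{-4}\le\mu B^2$. \hfill$\square$

\subsection{Proof of Proposition~\ref{cert}}
Fix the algorithm's random bits, and append a phase that requests $X_1\hat w$. We construct $p$ as the requests arrive, keeping $b-X^Tp$ orthogonal to every vector by which $X_1$ or $X_2$ has been multiplied on the right. At the end this gives $\ip b{\hat w}=\ip p{X\hat w}$. We write $\Pi_{\mathcal W}$ for the orthogonal projection on a subspace $\mathcal W$.

\subsubsection{Revealing the matrix}
We maintain subspaces $\cV\subset\R^m$ and $\cU\subset\R^n$, initially zero, such that $X\cV\subset\cU$ and $X^T$ is known on $\cU$. This also determines $X$ on $\cV$. Put $\nu=n-\dim\cU$ and $d=\nu-2=m-\dim\cU$. There are two kinds of steps, each taken at a unit vector determined by the past.
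\begin{itemize}
\item A \emph{left step} at $u\perp\cU$ reveals $g=X^Tu$ and adds $u$ to $\cU$.
\item A \emph{right step} at $v\perp\cV$ reveals $\Pi_{\cU^\perp}Xv=\chi u$, where $\chi>0$ and $\|u\|=1$. It then reveals $X^Tu=\chi v+g$, and adds $v$ to $\cV$ and $u$ to $\cU$.
\end{itemize}
By induction and rotation invariance, the block $\Pi_{\cU^\perp}X\Pi_{\cV^\perp}$ is standard Gaussian given the past. In a left step, $g$ is therefore standard Gaussian in $\cV^\perp$. In a right step, $\chi^2$ is chi-squared with $\nu$ degrees of freedom, so $\E\chi^{-2}=1/d$, and $g$ is standard Gaussian in $(\cV+\R v)^\perp$ and independent of $\chi u$.

Between requests we keep $\cU=\cU_1\oplus\cU_2$, with $\cU_i$ supported on block $i$. A request $X_i^Tz$ is served by at most one left step, at the normalized component of $z$ orthogonal to $\cU_i$. A request $X_iv'$ with $v'\notin\cV$ is served by a right step at the normalized component of $v'$ orthogonal to $\cV$. One left step then places both blocks of $u$ in $\cU$. The algorithm itself sees only the products it requests. There are at most $2(Q+1)\le m/128$ steps, so $d-4\ge m/2$ throughout.

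\subsubsection{Controlling the known rows}
Let $\cZ=\{z\in\cU:X^Tz\perp\cV\}$ and $\cN=X^T\cZ\subset\cV^\perp$. Almost surely $\dim\cZ=\dim\cU-\dim\cV$, and the updates below show inductively that $X^T$ is injective on $\cZ$. Let $L:\cN\to\cZ$ be its inverse, and put $\Theta=\|L\|_F^2$. Primes denote values after a step, and one-step expectations are conditional on the past. We claim that
\begin{align}\label{theta}
\E(1+\Theta')\le(1+14/m)(1+\Theta).
\end{align}

In a left step, write $g=g_0+g_1$ with $g_0=\Pi_{\cN}g$. Then $g_1$ is Gaussian in $d$ dimensions, $\cN'=\cN\oplus\R g_1$ and $L'g_1=u-Lg_0$. Hence
\[
\E\Theta'=\Theta+\E\frac{1+\|Lg_0\|^2}{\|g_1\|^2}=\Theta+\frac{1+\Theta}{d-2}.
\]

In a right step, put $\cN_0=\cN\cap v^\perp$ and write $g=g_0+g_1$ with $g_0=\Pi_{\cN_0}g$. The component $g_1$ is standard Gaussian in $\mathcal W=(\cV+\R v+\cN_0)^\perp$. If $v\perp\cN$, then $\dim\mathcal W=d-1$, and $\cZ$ and $\Theta$ do not change. Otherwise $\dim\mathcal W=d$, and $\cN=\cN_0\oplus\R e$ for a unit vector $e\perp\cN_0$ with $\alpha=\ip ev>0$. Then $\cN'$ is the orthogonal sum of $\cN_0$ and the line through
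\[
h=\chi(\alpha v-e)+\alpha g_1=X^T(\alpha u-\chi Le-\alpha Lg_0),
\]
and so
\[
\Theta'=\Theta-\|Le\|^2+\frac{\alpha^2+\|\chi Le+\alpha Lg_0\|^2}{\|h\|^2}.
\]
For a standard Gaussian $g_1$ in dimension $d>4$ and a fixed vector $\zeta$, the Poisson mixture form of the noncentral chi-squared law and the bound $t\le e^{t-1}$ give
\[
\E\|\zeta+g_1\|^{-2}=\frac12\int_0^1t^{d/2-2}e^{\|\zeta\|^2(t-1)/2}\,dt\le\frac1{\|\zeta\|^2+d-4}.
\]
The vector $\alpha v-e$ lies in $\mathcal W$ and has squared norm $1-\alpha^2$. Since $\chi$, $g_0$ and $g_1$ are independent,
\[
\E\Theta'\le\Theta-\|Le\|^2+\E\frac{\alpha^2(1+\Theta)+\chi^2\|Le\|^2}{(1-\alpha^2)\chi^2+\alpha^2(d-4)}\le\Theta+\frac{1+\Theta}{d-4}+\frac{6\|Le\|^2}{d-4}.
\]
The last step applies Jensen's inequality to the concave function $x\mapsto x/((1-\alpha^2)x+\alpha^2(d-4))$, with $\E\chi^2=d+2$. Since $\|Le\|^2\le\Theta$, this proves \eqref{theta}.

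Initially $\Theta=0$, and $(1+14/m)^{m/128}\le2$. By the maximal inequality for nonnegative supermartingales,
\begin{align}\label{ville}
\Pr\{1+\Theta\le50\text{ at all steps}\}\ge0.96 .
\end{align}

\subsubsection{Constructing $p$}
We maintain $p\in\cU$ with $s:=b-X^Tp\perp\cV$, starting from $p=0$. Left steps leave $p$ unchanged. At a right step, put $\sigma=\ip sv$ and
\begin{align}\label{upd}
p'=p+\frac\sigma\chi(u-Lg_0),\qquad\text{so that}\qquad s'=s-\sigma v-\frac\sigma\chi g_1 .
\end{align}
Then $s'\perp\cV+\R v$. The vectors $g_0$ and $g_1$ are centered and independent of $\chi$, and $u\perp\cU$. Therefore
\begin{align}
\E\|s'\|^2&=\|s\|^2-\sigma^2+\sigma^2\,\frac{\dim\mathcal W}d\le\|s\|^2,\label{res}\\
\E\|p'\|^2&\le\|p\|^2+\sigma^2\,\frac{1+\Theta}d.\label{energy}
\end{align}
By \eqref{res}, $\E\|s\|^2\le1$ at every step and at the start of every phase. This is where the choice $n=m+2$ and the correction $Lg_0$ are needed: without them the residual could grow by a constant factor in each phase.

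\subsubsection{The cost of one phase}
Consider a phase that uses block 1; the other case is symmetric. Index its right steps by $j$, and put $S=\E\sum_j\sigma_j^2<\infty$. We show that $S\le64$, however long the phase is.

At a right step, write $\chi u=(\chi_1u_1,\chi_2u_2)$ with unit vectors $u_i$. The variables $\chi_i^2$ are independent chi-squared with $\nu_i=n/2-\dim\cU_i$ degrees of freedom. Moreover $X_i^Tu_i=\chi_iv+g^{(i)}$, where $g^{(1)}$ and $g^{(2)}$ are standard Gaussian in $(\cV+\R v)^\perp$, independent of each other and of $\chi_1,\chi_2$. Both are known after the following left step, and $g=(\chi_1g^{(1)}+\chi_2g^{(2)})/\chi$.

Split $s=s^{(1)}+s^{(2)}$, with $s^{(2)}=0$ at the start of the phase. Put $\sigma^{(i)}=\ip{s^{(i)}}v$, and update the two parts, consistently with \eqref{upd}, by
\[
s^{(i)}\gets s^{(i)}-\sigma^{(i)}v-\sigma\frac{\chi_i}{\chi^2}\Pi_{\mathcal W}g^{(i)}.
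\]

For the first part, $\chi_1^2/\chi^2$ is independent of $\chi^2$, so $\E[\chi_1^2/\chi^4]=\nu_1/(\nu d)$. Also $\nu_1/\nu\le9/16$. The expected change in $\|s^{(1)}\|^2$ is thus at most $-(\sigma^{(1)})^2+\frac9{16}\sigma^2$. Summing over the phase gives
\begin{align}\label{own}
\E\sum_j(\sigma_j^{(1)})^2\le1+\tfrac9{16}S .
\end{align}

For the second part, the vectors $v_j$ are orthonormal, so
\[
\sigma_j^{(2)}=-\sum_{l<j}\sigma_l\frac{\chi_{2,l}}{\chi_l^2}\ip{\Pi_{\mathcal W_l}g_l^{(2)}}{v_j}.
\]
Condition on the history before the phase and on all of $X_1$. This determines every request in the phase, and hence all the $v_j$ and their number. The unrevealed part of $X_2$ remains standard Gaussian. Each $g_l^{(2)}$ is therefore still standard Gaussian given the earlier steps and $\chi_{1,l},\chi_{2,l}$, so the terms of the sum are uncorrelated. Removing the conditioning,
\[
\E(\sigma_j^{(2)})^2\le\E\sum_l\sigma_l^2\chi_l^{-2}\le2S/m,
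\]
where $\sigma_j^{(2)}=0$ if the phase has fewer than $j$ right steps. There are at most $m/128$ steps, so $\E\sum_j(\sigma_j^{(2)})^2\le S/64$. With \eqref{own} and the triangle inequality,
\[
\sqrt S\le1+\tfrac34\sqrt S+\tfrac18\sqrt S,\qquad\text{so}\qquad S\le64 .
\]

\subsubsection{Conclusion}
Stop the construction when $1+\Theta$ first exceeds $50$. Summing \eqref{energy} over the $R'+1$ phases, the stopped vector satisfies $\E\|p\|^2\le6400(R'+1)/m$. By Markov's inequality and \eqref{ville}, with probability at least $0.91$ the construction is never stopped and $\|p\|^2\le128000(R'+1)/m$. At the end $\hat w\in\cV$, so $\ip{b-X^Tp}{\hat w}=0$. \hfill$\square$

\end{document}
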